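\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,mathrsfs}
\usepackage{xspace}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\defprob}[4]{
\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
  #1\\
  \textbf{Input:} #2\\
  \textbf{Parameter:} #3\\
  \textbf{Question:} #4
\end{tcolorbox}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\util}{\mathrm{u}}
\newcommand{\fpt}{\textsf{FPT}\xspace}
\newcommand{\dcffa}{\textnormal{\textsc{Sb-CFFA}}\xspace}
\newcommand{\mwis}{\textnormal{\textsc{Sb-MWIS}}\xspace}
\newcommand{\cffag}{$\G$-\dcffa}
\newcommand{\mwisg}{$\G$-\mwis}

\begin{document}

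\title{How to assign compatible tasks by reading a few bits?
A short proof of a theorem of Gupta, Jain and Saurabh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How to assign compatible tasks by reading a few bits?}
\institute{}
\maketitle

\begin{abstract}
We consider the problem of giving each of $n$ agents a bundle of at most $s$
jobs, so that the bundles are disjoint, each is independent in a conflict
graph, and each meets a utility target. Gupta, Jain and Saurabh proved that, on
a hereditary class of conflict graphs, this problem is fixed-parameter
tractable in $n+s$ exactly when size bounded weighted independent set is
fixed-parameter tractable in the size bound. Their proof uses color coding,
dynamic programming and an imported derandomization theorem. We give a
deterministic proof of a few lines that invokes no outside result: number the
jobs in binary, and try every rule that sends a job to an agent according to a
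few bits of its number. This algorithm is doubly exponential in the parameters.
By a separate argument, also self-contained, we reduce the parameter dependent
overhead over the independent set algorithm to $8^{ns}$, compared with
$(3e)^{ns+o(ns)}$ in the original proof.

\keywords{Conflict free allocation \and independent set \and hereditary graph
classes \and parameterized complexity.}
\end{abstract}

\section{Introduction}

Suppose that a coordinator has a handful of volunteers and a long numbered list
of tasks, some pairs of which cannot go to the same person. Each volunteer
wants a few compatible tasks that are rewarding enough. The coordinator could
cut the list into piles, one per volunteer, and let everybody choose from their
own pile. Then nobody competes for a task, and the only difficulty is to find
good piles. We show that if good piles exist, they can be formed by looking at
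just a few binary digits of each task's number.

The scenario belongs to the study of max-min fair allocation. Without
conflicts, it goes back to the scheduling problem of Deuermeyer et
al.~\cite{DFL82}. Chiarelli et al.~\cite{Chiarelli} studied the version with a
conflict graph in terms of classical complexity. Gupta, Jain and
Saurabh~\cite{GJS23} studied its parameterized complexity, and their
characterization of the tractable graph classes is the subject of this article.
It concerns the following two problems.

\defprob{\textsc{Size bounded-Conflict free Fair Allocation} (\dcffa)}
{A set $\A$ of $n\ge1$ agents, a set $\I$ of $m\ge1$ jobs, a \emph{conflict
graph} $\HH$ on $\I$, utilities $\util_a\colon\I\to\mathbb{N}$ for $a\in\A$,
and positive integers $s$ and $\eta$.}
{$n+s$}
{Call a bundle $B\subseteq\I$ \emph{feasible} for $a$ if $B$ is independent in
$\HH$, $|B|\le s$, and $\sum_{x\in B}\util_a(x)\ge\eta$. Are there pairwise
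disjoint bundles $\phi(a)$, $a\in\A$, with $\phi(a)$ feasible for $a$?}

\defprob{\textsc{Size bounded-Maximum Weight Independent Set} (\mwis)}
{A graph $G$, positive integers $k$ and $\rho$, and weights
$w\colon V(G)\to\mathbb{N}$.}
{$k$}
{Does $G$ have an independent set with at most $k$ vertices and total weight at
least $\rho$?}

A graph class $\G$ is \emph{hereditary} if it contains every induced subgraph
of each of its members. The prefix ``$\G$-'' restricts a problem to graphs from
$\G$. A problem is \emph{fixed-parameter tractable} (\fpt) if a deterministic
algorithm decides every instance $\J$ with parameter $p$ in time
$f(p)\,|\J|^{\Oh(1)}$, for some computable function $f\ge1$. We write
$[t]=\{1,\dots,t\}$.

\subsection{Our Results and Methods}

Our main contribution is a short proof of the following characterization. It is
Theorem~1 of~\cite{GJS23}, and it reappears as Theorem~3 of the extended
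article~\cite{BBGJSST24}.

\begin{theorem}[Gupta, Jain and Saurabh]\label{thm:main}
For every hereditary graph class $\G$, the problem \cffag is \fpt with
parameter $n+s$ if and only if \mwisg is \fpt with parameter $k$.
\end{theorem}

\noindent\textbf{Overview of Theorem~\ref{thm:main}.}
Write the jobs as binary strings of length $\lceil\log_2m\rceil$. A solution
uses at most $ns$ jobs, and one bit position for each pair of them is enough to
tell them all apart. We can afford to guess these positions, because there are
fewer than $2m$ sets of positions altogether. We then guess which bit patterns
go to which agent, and the instance falls apart into $n$ instances of \mwisg.
Section~\ref{sec:main} contains the whole proof.

\smallskip
Theorem~\ref{thm:main} prescribes no particular dependence on the parameters,
and this proof gives a doubly exponential one. The algorithm of~\cite{GJS23} is
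much faster. If \mwisg takes time $h(k)$ times a polynomial, that algorithm
takes time $(3e)^{ns+o(ns)}h(s)$ times a polynomial, where $3e>8.15$. In
Section~\ref{sec:fast}, which is not needed for Theorem~\ref{thm:main}, we show
that this bound too has a short self-contained proof. We obtain a slightly
smaller base, at the price of a larger polynomial.

\begin{theorem}\label{thm:fast}
Let $\G$ be hereditary, and suppose that \mwisg has a deterministic algorithm
whose running time is $h(k)\ge1$ times a polynomial in the input size. Then
every instance $\J$ of \cffag can be decided deterministically in time
$8^{ns}\,h(s)\,|\J|^{\Oh(1)}$.
\end{theorem}

\subsection{Closer look at the earlier approaches}

\noindent\textbf{I. Color coding.}
The proof in~\cite{GJS23} follows Alon, Yuster and Zwick~\cite{AYZ95}. It
colors the jobs at random with $ns$ colors, bounds the probability that a
solution is colorful, and runs a dynamic program over sets of colors. It then
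removes the randomness with the perfect hash families of Naor, Schulman and
Srinivasan~\cite{NSS95}. A standard shortcut is to hash and then try all
assignments to the hash values; see, for example,~\cite{KM20}. This avoids the
dynamic program, but still rests on a theorem that supplies the hash family.

\smallskip
\noindent\textbf{II. Branching with an oracle.}
Kumabe~\cite{Kumabe} and Ashok et al.~\cite{Ashok} find diverse members of a
set family, given an oracle that returns a member avoiding specified elements.
The former uses sunflowers. The latter choose disjoint sets greedily and branch
when stuck, in the manner of greedy localization for set packing
(see~\cite{LLCS06}). Their procedure can be adapted to one family per agent,
which gives another proof of Theorem~\ref{thm:main}, with overhead
$(ns)^{\Oh(ns)}$. That proof needs a reduction from search to decision, a
recursion on partially committed solutions, an invariant and a progress
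measure.

\smallskip
\noindent\textbf{III. What we borrow and what we remove.}
Our proof of Theorem~\ref{thm:main} keeps the hash-and-enumerate pattern of~I.
That a few coordinates distinguish a few strings is also classical:
Bondy~\cite{Bondy72} showed that $r-1$ coordinates suffice for $r$ distinct
strings, although we need only the trivial bound $r^2$. Our observation is that
selecting bits is already a good enough hash function for the theorem. Both its
injectivity and the number of choices are immediate. The proof therefore needs
no probability, number theory, induction or self-reduction, and no cited result.

\section{\dcffa: Parameterized by \textsf{\#agents} and \textsf{bundleSize}}
\label{sec:main}

\begin{proof}[of Theorem~\ref{thm:main}]
The problem \mwisg is the one-agent case of \cffag, with $\HH=G$, $s=k$,
$\eta=\rho$ and utility $w$. This proves the forward direction.

Conversely, suppose that \mwisg is solvable in time $h(k)$ times a polynomial,
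and let $\J$ be an instance of \cffag. Say that $X\subseteq\I$ \emph{suffices}
for an agent $a$ if $X$ contains a bundle feasible for $a$. As $\G$ is
hereditary, $\HH[X]\in\G$. So we can test whether $X$ suffices for $a$ in time
$h(s)|\J|^{\Oh(1)}$, by solving the instance $(\HH[X],s,\eta,\util_a|_X)$ of
\mwisg.

\smallskip
\noindent\textbf{Algorithm.}
Identify the jobs with distinct strings in $\{0,1\}^\ell$, where
$\ell=\lceil\log_2m\rceil$. Write $x|_D$ for the restriction of a string $x$ to
the positions in $D$.

\begin{tcolorbox}[colback=green!5!white,colframe=gray!75!black]
Try every $D\subseteq[\ell]$ with $|D|\le(ns)^2$ and every map
$g\colon\{0,1\}^D\to\A$. Return ``yes'' if, for some choice of $D$ and $g$, the
pile
\[
   X_a=\{x\in\I : g(x|_D)=a\}
\]
suffices for $a$, for every $a\in\A$. Otherwise return ``no''.
\end{tcolorbox}

\noindent\textbf{Correctness.}
The piles are pairwise disjoint. So if the algorithm returns ``yes'', taking a
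feasible bundle from each pile gives a solution.

Now let $\phi$ be a solution. It uses at most $ns$ jobs. For each pair of these
jobs, put into $D$ one position where the two differ. Then $|D|\le(ns)^2$, and
the jobs used by $\phi$ have distinct restrictions to $D$. Hence some map $g$
satisfies $g(x|_D)=a$ for all $a\in\A$ and $x\in\phi(a)$. For this choice,
$\phi(a)\subseteq X_a$ for every $a$, and the algorithm returns ``yes''.

\smallskip
\noindent\textbf{Running time.}
There are at most $2^\ell<2m$ sets $D$, and at most $n^{2^{(ns)^2}}$ maps $g$
for each. Every choice costs $n$ tests, so the total time is
$n^{2^{(ns)^2}}h(s)\,|\J|^{\Oh(1)}$. \qed
\end{proof}

\section{\dcffa: A single exponential overhead}\label{sec:fast}

In this section we prove Theorem~\ref{thm:fast}. We serve the agents one at a
time, and keep one partial solution inside each member of a fixed family of
sets. This is how Fomin et al.~\cite{FLPS16} compute representative families
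from separating collections. The family we use is the powering construction of
Alon et al.~\cite{AGHP92}, combined with a split into intervals as
in~\cite{NSS95}. We prove everything that we need about it.

\begin{lemma}\label{lem:sep}
Given $m,r\ge1$, one can construct in time $2^{3r/2}(m+r)^{\Oh(1)}$ a family
$\UU$ of $\Oh(2^{3r/2}m^4)$ subsets of $[m]$ with the following property. For
all disjoint $P,Q\subseteq[m]$ with $|P|+|Q|\le r$, some $U\in\UU$ contains $P$
and is disjoint from $Q$.
\end{lemma}

\begin{proof}
Let $b=\lceil r/2\rceil$, and let $q=2^d$ be the least power of two with
$q\ge2^{b+1}m$. Construct the field $\F_q$ by finding an irreducible polynomial
of degree $d$ over $\F_2$; trial division does this in time $q^2d^{\Oh(1)}$.
For every $t\in\{0,\dots,m\}$, every $\alpha\in\F_q$, and every pair of
$\F_2$-linear maps $\lambda_1,\lambda_2\colon\F_q\to\F_2$, put into $\UU$ the
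set
\[
  \{x\in[t] : \lambda_1(\alpha^x)=1\}\ \cup\
  \{x\in[m]\setminus[t] : \lambda_2(\alpha^x)=1\}.
\]
There are $(m+1)q^3=\Oh(2^{3r/2}m^4)$ choices, which gives the bounds on size
and time.

Given $P$ and $Q$, choose $t$ so that $S_1=(P\cup Q)\cap[t]$ and
$S_2=(P\cup Q)\setminus[t]$ have at most $b$ elements each. Consider the
polynomials $\sum_{x\in T}z^x$, where $T$ is a nonempty subset of $S_1$ or of
$S_2$. There are fewer than $2^{b+1}$ of them, and each is nonzero of degree at
most $m$. Thus some $\alpha\in\F_q$ is a root of none. This means that, for
$j=1,2$, the elements $\alpha^x$ with $x\in S_j$ are linearly independent over
$\F_2$. We can therefore choose $\lambda_j$ with $\lambda_j(\alpha^x)=1$ for
$x\in S_j\cap P$ and $\lambda_j(\alpha^x)=0$ for $x\in S_j\cap Q$. The
resulting member of $\UU$ contains $P$ and is disjoint from $Q$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fast}]
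We use the test from Section~\ref{sec:main} for whether a set suffices for an
agent. If $X$ suffices for $a$, then at most $m$ further tests find a feasible
bundle in $X$. Indeed, scan the jobs of $X$ once, and delete a job whenever the
remaining set still suffices. The final set contains a feasible bundle $B$, and
it equals $B$, since any other job in it would have been deleted in its turn.

\smallskip
\noindent\textbf{Algorithm.}
Let $\I=[m]$ and $\A=\{a_1,\dots,a_n\}$, and take $\UU$ from
Lemma~\ref{lem:sep} with $r=ns$.

\begin{tcolorbox}[colback=green!5!white,colframe=gray!75!black]
Set $\LL_0=\{\emptyset\}$. For $i=1,\dots,n$, start with an empty list $\LL_i$
and do the following for each $U\in\UU$. If some $P\in\LL_{i-1}$ is such that
$P\subseteq U$ and $U\setminus P$ suffices for $a_i$, then take one such $P$,
find one bundle $B\subseteq U\setminus P$ feasible for $a_i$, and add $P\cup B$
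to $\LL_i$.

Return ``yes'' if and only if $\LL_n$ is nonempty.
\end{tcolorbox}

\noindent\textbf{Correctness.}
By construction, each member of $\LL_i$ is a union of disjoint bundles feasible
for $a_1,\dots,a_i$, respectively. In particular, it has at most $is$ jobs, and
the answer ``yes'' is always correct.

Now let $\phi$ be a solution, and put $Q_i=\bigcup_{j>i}\phi(a_j)$. We show by
induction that $\LL_i$ has a member disjoint from $Q_i$. This is clear for
$i=0$. For $i\ge1$, let $P\in\LL_{i-1}$ be disjoint from
$Q_{i-1}=\phi(a_i)\cup Q_i$. The sets $P\cup\phi(a_i)$ and $Q_i$ are disjoint
and have at most $ns$ jobs in total. So some $U\in\UU$ contains the first and
is disjoint from the second. Since $P\subseteq U$ and
$\phi(a_i)\subseteq U\setminus P$, the algorithm adds a set to $\LL_i$ when it
processes $U$. Whichever set it adds lies inside $U$, and is thus disjoint from
$Q_i$. This completes the induction, and the case $i=n$ shows that $\LL_n$ is
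nonempty.

\smallskip
\noindent\textbf{Running time.}
Every list has at most $|\UU|$ members. Hence the algorithm makes at most
$n|\UU|(|\UU|+m)=\Oh(8^{ns}nm^8)$ tests. Together with the construction of
$\UU$ and the scanning of the lists, this takes time
$8^{ns}h(s)|\J|^{\Oh(1)}$. \qed
\end{proof}

\section{Outlook}

Both algorithms access the conflict graph and the utilities only by asking
whether a set of jobs contains a feasible bundle for a given agent. They
therefore apply to any notion of feasibility for which bundles have at most $s$
jobs and this question is \fpt in $s$. We have not tried to optimize the base
$8$: a smaller family in Lemma~\ref{lem:sep}, such as the more involved one
of~\cite{NSS95}, lowers it directly. It would be interesting to know whether an
argument as short as that of Section~\ref{sec:main} can give a deterministic
single exponential overhead.

\begin{thebibliography}{99}

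\bibitem{AGHP92}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{Ashok}
P.~Ashok, S.~Chatterjee, S.~Nandi, S.~Saurabh, and P.~Tiwari.
From one solution to many: An oracle-based FPT framework for diverse solutions
under generalized diversity measures.
arXiv:2608.13033, 2026.

\bibitem{BBGJSST24}
S.~Bandopadhyay, A.~Banik, S.~Gupta, P.~Jain, A.~Sahu, S.~Saurabh, and P.~Tale.
Conflict and fairness in resource allocation.
arXiv:2403.04265, 2024.

\bibitem{Bondy72}
J.~A. Bondy.
Induced subsets.
\emph{Journal of Combinatorial Theory, Series B}, 12(2):201--202, 1972.

\bibitem{Chiarelli}
N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c}, and
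J.~Schauer.
Fair allocation of indivisible items with conflict graphs.
arXiv:2003.11313, 2020.

\bibitem{DFL82}
B.~L. Deuermeyer, D.~K. Friesen, and M.~A. Langston.
Scheduling to maximize the minimum processor finish time in a multiprocessor
system.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 3(2):190--196, 1982.

\bibitem{FLPS16}
F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh.
Efficient computation of representative families with applications in
parameterized and exact algorithms.
\emph{Journal of the ACM}, 63(4), Article 29, 2016. See also arXiv:1304.4626.

\bibitem{GJS23}
S.~Gupta, P.~Jain, and S.~Saurabh.
How to assign volunteers to tasks compatibly? A graph theoretic and
parameterized approach.
arXiv:2309.04995, 2023.

\bibitem{Kumabe}
S.~Kumabe.
Max-distance sparsification for diversification and clustering.
In \emph{ESA}, 2025. See also arXiv:2411.02845.

\bibitem{KM20}
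M.~K\"unnemann and D.~Marx.
Finding small satisfying assignments faster than brute force: A fine-grained
perspective into Boolean constraint satisfaction.
arXiv:2005.11541, 2020.

\bibitem{LLCS06}
Y.~Liu, S.~Lu, J.~Chen, and S.-H. Sze.
Greedy localization and color-coding: Improved matching and packing algorithms.
In \emph{IWPEC}, pages 84--95, 2006.

\bibitem{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{FOCS}, pages 182--191, 1995.

\end{thebibliography}

\end{document}
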